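\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\rgphom}{\textsc{RGPHom}}

\title{Regular graph pattern homomorphisms in exponential space:\\ a short proof by duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Regular graph patterns (RGPs) are digraphs that carry a regular expression on each arc. A navigational homomorphism between two RGPs sends each arc of the first to a walk of the second whose language is included in the language of that arc. Beaudou, Foucaud, Madelaine, Nourine, Padmanabha and Richard proved that the existence of such a homomorphism can be decided in EXPSPACE.

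We give a simpler proof of this theorem, for arbitrary RGPs. One elementary lemma on finite automata, applied twice, turns language inclusion into the existence of an ordinary graph homomorphism. The algorithm guesses this homomorphism along the walk and only has to test adjacencies. We also note that a known result on query rewriting gives a matching lower bound, for alphabets with at least two letters.
\end{abstract}

\section{Introduction}

Conjunctive regular path queries are a basic tool for extracting information from graph databases. Such a query can be drawn as a digraph with regular expressions on its arcs. Beaudou et al.~\cite{BFMNPR} studied a notion of homomorphism between these digraphs, which gives a syntactic sufficient condition for query containment. Their main theorem places the associated decision problem in EXPSPACE. The purpose of this paper is to prove that theorem with less machinery.

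\paragraph{RGPs and navigational homomorphisms.}
Let $\Sigma$ be a finite alphabet. Regular expressions are built from the letters and the empty word $\epsilon$ by union, concatenation and star, and $L(r)$ is the language of the expression $r$. A \emph{regular graph pattern} (RGP) $P$ consists of a finite digraph, possibly with loops and parallel arcs, and a regular expression $E_P(e)$ for each arc $e$. A walk $W$ with successive arcs $e_1,\ldots,e_k$ has label $E_P(W)=E_P(e_1)\cdots E_P(e_k)$. Walks may repeat vertices and arcs, and a walk with no arc has label $\epsilon$.

\begin{definition}[\cite{BFMNPR}]
A mapping $f$ from the vertices of an RGP $P$ to those of an RGP $Q$ is a \emph{navigational homomorphism} if, for every arc $e=(x,y)$ of $P$, some walk $W$ of $Q$ from $f(x)$ to $f(y)$ satisfies $L(E_Q(W))\subseteq L(E_P(e))$.
\end{definition}

\begin{center}
\framebox{\begin{minipage}{0.75\textwidth}
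\rgphom\\
Instance: RGPs $P$ and $Q$ over $\Sigma$, with their labels written in full.\\
Question: Is there a navigational homomorphism from $P$ to $Q$?
\end{minipage}}
\end{center}

\paragraph{Earlier proofs.}
The work lies in handling one arc of $P$, say with label $r$, since the walk that it requires may be too long to store. The proof in~\cite[Section~5]{BFMNPR} builds a deterministic automaton (DFA) for $r$ and bounds the length of the walk by a pumping argument. It then guesses the walk while maintaining a counter and an invariant on a set of states. Each step is verified by a reachability computation in a product automaton.

A shorter proof can be extracted from the work of Calvanese, De Giacomo, Lenzerini and Vardi on rewriting queries using views~\cite{CDLV02}, by taking the labels of $Q$ as views. It is the simplest earlier argument that we know. One builds a DFA for $r$. For each arc of $Q$ and each pair of states, one decides with a product automaton whether some word of the arc's language leads from the first state to the second. The answers define a new automaton, which reads sequences of arcs and accepts those whose language is not included in $L(r)$. This automaton is in turn determinized and complemented on the fly, intersected with the walks of $Q$, and tested for emptiness.

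\paragraph{Our approach.}
Both arguments compute the effect of a regular language on the states of a DFA. We replace this computation by a certificate that can be checked arc by arc. Each nondeterministic automaton $A$ has a \emph{dual} $A^\perp$, with the property that an automaton $B$ has an ordinary homomorphism to $A^\perp$ exactly when $A$ and $B$ accept no common word. Using this property twice gives
\[
L(B)\subseteq L(A)\quad\Longleftrightarrow\quad B\to A^{\perp\perp}.
\]
The automaton of a walk is a chain of small blocks, so a homomorphism from it can be guessed and checked while keeping only two blocks in memory. This is the whole algorithm.

Table~\ref{tab:comparison} compares the three proofs. Power sets do not disappear, as the dual is a variant of the subset construction. The saving is that a single definition and a single lemma do the work of both determinizations, the complementation and the product tests, and that the algorithm calls no decision procedure on languages.

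\begin{table}[htbp]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
\textbf{Ingredient} & \textbf{\cite{BFMNPR}} & \textbf{Via \cite{CDLV02}} & \textbf{This paper}\\
\midrule
Automata from expressions, Savitch's theorem & yes & yes & yes\\
DFA for each label of $P$ & yes & yes & no\\
Reachability tests in product automata & yes & yes & no\\
Automaton reading arcs of $Q$, and its complement & no & yes & no\\
Pumping argument and counter & yes & no & no\\
Dual automaton (Lemma~\ref{lem:dual}) & no & no & yes\\
\bottomrule
\end{tabular}
\caption{Ingredients of three proofs that \rgphom{} is in EXPSPACE.}
\label{tab:comparison}
\end{table}

The dual is not new. It is the \emph{constraint template} of Calvanese et al.~\cite{CDLV00} (see also~\cite{FSS15}) when every view is a single letter, and Lemma~\ref{lem:dual} is essentially that case of their characterization of certain answers. It can also be seen as an exponential graph~\cite{HN04}. Expressing inclusion by a homomorphism is the idea behind the \emph{universal automaton} of a language, which goes back to Conway~\cite{Conway,LS08}, and $A^{\perp\perp}$ plays that role here. Our contribution is to obtain the upper bound from these ideas, by dualizing twice and guessing the homomorphism. We prove everything that we use about duals.

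\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} states the two classical results on which the proof relies, and Section~\ref{sec:upper} gives the proof. Section~\ref{sec:lower}, which is independent of it, derives the matching lower bound from~\cite{CDLV02}. Section~\ref{sec:conclu} contains final remarks.

\section{Preliminaries}\label{sec:prelim}

\subsection{Automata and their homomorphisms}

An \emph{automaton} $A$ over an alphabet $\Gamma$ is a finite digraph with arcs labeled by letters of $\Gamma$, together with a set $I_A$ of \emph{initial} vertices and a set $F_A$ of \emph{final} vertices. An arc labeled $c$ is a \emph{$c$-arc}; there are no $\epsilon$-arcs. A word \emph{reaches} a vertex if it labels a walk from an initial vertex to that vertex. The language $L(A)$ consists of the words that reach a final vertex.

A \emph{homomorphism} from an automaton $B$ to an automaton $A$ is a vertex mapping that sends initial vertices to initial vertices, final vertices to final vertices, and $c$-arcs to $c$-arcs for every letter $c$. We write $B\to A$ if there is one.

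\begin{theorem}[\cite{Glushkov,BK93}]\label{thm:nfa}
Given a regular expression $r$, an automaton with language $L(r)$ can be computed in polynomial time.
\end{theorem}

\subsection{Nondeterministic space}

\begin{theorem}[Savitch~\cite{Savitch}]\label{thm:savitch}
Let $p$ be a polynomial. Suppose that every computation of a nondeterministic Turing machine on an input of size $n$, whether it halts or not, uses space at most $2^{p(n)}$. Then the set of inputs that have an accepting computation is in EXPSPACE.
\end{theorem}

\section{An EXPSPACE upper bound by duality}\label{sec:upper}

\begin{definition}[Dual automaton]\label{def:dual}
Let $A$ be an automaton over $\Gamma$. Its \emph{dual} $A^\perp$ is the automaton over $\Gamma$ whose vertices are all the sets of vertices of $A$, and in which:
\begin{itemize}
\item $X$ is initial if $I_A\subseteq X$, and final if $X\cap F_A=\emptyset$;
\item there is a $c$-arc from $X$ to $Y$ if every $c$-arc of $A$ with tail in $X$ has its head in $Y$.
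\end{itemize}
\end{definition}

\begin{lemma}\label{lem:dual}
For automata $A$ and $B$ over $\Gamma$, we have $B\to A^\perp$ if and only if $L(A)\cap L(B)=\emptyset$.
\end{lemma}
\begin{proof}
Let $h$ be a homomorphism from $B$ to $A^\perp$. Suppose that the same word is accepted along a walk $a_0,\ldots,a_k$ of $A$ and along a walk $b_0,\ldots,b_k$ of $B$. We have $a_0\in h(b_0)$ because $h(b_0)$ is initial. By the definition of the arcs of $A^\perp$, $a_{i-1}\in h(b_{i-1})$ implies $a_i\in h(b_i)$. Thus $a_k\in h(b_k)\cap F_A$, although $h(b_k)$ is final, a contradiction.

Conversely, assume that $L(A)\cap L(B)=\emptyset$. Let $h(b)$ be the set of vertices $a$ of $A$ such that some word reaches both $a$ and $b$. If $b$ is initial, the empty word shows that $I_A\subseteq h(b)$. If $b$ is final, the assumption gives $h(b)\cap F_A=\emptyset$. Finally, if $w$ reaches both $a$ and $b$, and $(a,a')$ and $(b,b')$ are $c$-arcs, then $wc$ reaches both $a'$ and $b'$. So $h$ preserves $c$-arcs.
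\end{proof}

\begin{corollary}\label{cor:bidual}
For automata $A$ and $B$ over $\Gamma$, we have $B\to A^{\perp\perp}$ if and only if $L(B)\subseteq L(A)$.
\end{corollary}
\begin{proof}
An automaton accepts a word $w$ exactly when it receives a homomorphism from the directed path that spells $w$, with its first vertex initial and its last vertex final. Applied to these paths, Lemma~\ref{lem:dual} gives $L(A^\perp)=\Gamma^*\setminus L(A)$. Now apply the lemma again, with $A^\perp$ in place of $A$.
\end{proof}

\begin{theorem}\label{thm:main}
\rgphom{} is in EXPSPACE.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:savitch}, a nondeterministic algorithm suffices. We guess the vertex mapping and treat the arcs of $P$ one after another, in the same space. Consider an arc with label $r$ whose tail and head are mapped to $u$ and $v$. We look for a walk $W$ of $Q$ from $u$ to $v$ with $L(E_Q(W))\subseteq L(r)$.

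\medskip
\noindent\emph{Inclusion as a homomorphism.}
By Theorem~\ref{thm:nfa}, we compute automata for $r$ and for all labels of $Q$. Let $\#$ be a new letter and $\Gamma=\Sigma\cup\{\#\}$. Let $A$ be the automaton for $r$ with a $\#$-loop added at every vertex. It accepts the words that belong to $L(r)$ once their letters $\#$ are erased.

To a walk $W$ with arcs $e_1,\ldots,e_k$, where $k\geq 0$, we associate a chain $B_W$ of disjoint \emph{blocks} $B_0,\ldots,B_k$. The block $B_0$ is a single vertex, both initial and final, with no arc. For $i\geq1$, the block $B_i$ is a copy of the automaton for $E_Q(e_i)$, and we add a $\#$-arc from each final vertex of $B_{i-1}$ to each initial vertex of $B_i$. The initial vertex of $B_W$ is that of $B_0$, and its final vertices are those of $B_k$. Thus $B_W$ accepts exactly the words $\#w_1\cdots\#w_k$ with $w_i\in L(E_Q(e_i))$ for all $i$. By Corollary~\ref{cor:bidual},
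\begin{equation}\label{eq:key}
L(E_Q(W))\subseteq L(r)\quad\Longleftrightarrow\quad L(B_W)\subseteq L(A)\quad\Longleftrightarrow\quad B_W\to A^{\perp\perp}.
\end{equation}

\noindent\emph{The algorithm.}
We guess $W$ and the homomorphism together.
\begin{enumerate}
\item Start at $u$ with the block $B_0$, and guess an initial vertex of $A^{\perp\perp}$ as its image.
\item Repeat the following any number of times. Move along a guessed arc of $Q$, append its block, and guess the images of the vertices of this block. Check that the arcs inside it and the $\#$-arcs entering it are preserved, then erase the previous block.
\item Accept if the walk has arrived at $v$ and all final vertices of the current block have final images.
\end{enumerate}
Every arc of $B_W$ lies inside a block or joins two consecutive blocks. So there is an accepting computation if and only if $B_W\to A^{\perp\perp}$ for some walk $W$ from $u$ to $v$. By~\eqref{eq:key}, this is the required condition.

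\medskip
\noindent\emph{Space.}
If $A$ has $m$ vertices, then $A^\perp$ has $2^m$ vertices and at most $|\Gamma|4^m$ arcs, and we write it down. A vertex of $A^{\perp\perp}$ is a set of vertices of $A^\perp$, so it takes $2^m$ bits. By Definition~\ref{def:dual}, each of our checks is a scan of $A^\perp$. At any time we keep at most two blocks and their images. Since $m$ and the sizes of the blocks are polynomial in the input size, the space used is exponential.
\end{proof}

\section{EXPSPACE-hardness of \rgphom}\label{sec:lower}

Beaudou et al.~\cite{BFMNPR} prove that \rgphom{} is PSPACE-hard and ask for its exact complexity. The answer follows from the lower bound of Calvanese et al.\ for the existence of a nonempty rewriting, which in our notation reads as follows.

\begin{theorem}[\cite{CDLV02}]\label{thm:rewriting}
The following problem is EXPSPACE-hard. Given an alphabet and regular expressions $r,r_1,\ldots,r_q$ over it, decide whether $L(r_{i_1}\cdots r_{i_k})\subseteq L(r)$ for some finite sequence of indices $i_1,\ldots,i_k$.
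\end{theorem}

\begin{proposition}\label{prop:hard}
Over any fixed alphabet with at least two letters, \rgphom{} is EXPSPACE-complete, even when $P$ is a single arc and $Q$ has three vertices.
\end{proposition}
\begin{proof}
Membership is Theorem~\ref{thm:main}. For hardness, take an instance of the problem of Theorem~\ref{thm:rewriting} and a new letter $\#$. Let $P$ be a single arc labeled $\#r\#$. Let $Q$ have vertices $s,z,t$, arcs $(s,z)$ and $(z,t)$ labeled $\#$, and a loop at $z$ labeled $r_i$ for each $i$.

No label denotes the empty language, and each word of $L(\#r\#)$ contains $\#$ exactly twice. So a suitable walk must go from $s$ to $t$, and its label has the form $\#r_{i_1}\cdots r_{i_k}\#$. Such a walk is suitable if and only if $L(r_{i_1}\cdots r_{i_k})\subseteq L(r)$.

To use only two letters $a$ and $b$, replace the $j$-th letter by $a^jb$ in all labels. This encoding is injective on words, so it changes no inclusion between languages.
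\end{proof}

\section{Conclusion}\label{sec:conclu}

We have obtained the EXPSPACE bound for \rgphom{} from one duality lemma and Savitch's theorem. The first of the two dualizations serves only to complement $L(r)$. If each label of $P$ is supplied with an automaton for its complement, one dualization is enough. The images then have polynomially many bits, and the same algorithm places the problem in PSPACE. By Proposition~\ref{prop:hard}, no such improvement is possible in general. That reduction needs two letters and a target that depends on the instance, so it leaves aside unary alphabets and fixed targets $Q$.

\end{document}
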